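# The critical growth for sampled-data stabilization of an unknown scalar system with small white noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a scalar equation $dX_t=\{f(X_t)+u\}dt+\varepsilon\sigma(X_t)dW_t$ with unknown drift can be stabilized by a controller that samples the state with period $\delta$ and holds its input between samples. We assume that $\sigma$ is Lipschitz, bounded and bounded away from zero, and that $|f'(x)|\le L\log\log|x|+O(1)$ at infinity. The critical value is $L\delta=1/5$. Below it, one deterministic feedback law works for every such system and every $\varepsilon\in(0,1]$: almost surely the state is $O(\log t)$, and the long-run average of its $p$-th power is $O(\varepsilon^p)$. Above it, every feedback law, even a randomized one, fails for some admissible drift: with probability arbitrarily close to one, the state is exponentially large along a sequence of times. The case $L\delta=1/5$ is left open.

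## 1. Introduction

This paper concerns the scalar stochastic differential equation (SDE)

$$dX_t=\{f(X_t)+u_k\}\,dt+\varepsilon\sigma(X_t)\,dW_t,\qquad k\delta\le t<(k+1)\delta. \tag{1.1}$$

Here $\delta>0$ is the sampling period, $\varepsilon>0$ is the size of the noise, and $W$ is a Brownian motion. A digital controller computes $u_k$ from the samples $X_0,X_\delta,\dots,X_{k\delta}$.

Dhama and Spiliopoulos [DS24] proved uniform-in-time estimates for (1.1) as $\varepsilon,\delta\searrow0$, following the finite-horizon analysis of [DP23]. They assume that $f$ is contractive and that $u_k$ is a fixed bounded function of the last sample, so the plant is stable before any control is applied. Feedback is most needed when the plant is unstable and poorly known, and when $\delta$ cannot be made small. We ask when *any* controller can then control the state for all time.

For drifts constrained by a bound on their slope, the answer is a sharp threshold:

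$$\delta\,\limsup_{|x|\to\infty}\frac{|f'(x)|}{\log\log|x|}=\frac15 .$$

Below it, a single controller confines the state to the noise level $\varepsilon$ in long-run average (Theorem 2.1). This covers every globally Lipschitz drift at every sampling period. Above it, no controller works for all drifts (Theorem 2.2).

The number 5 comes from the motion between samples. At distance $R$ from the origin, one period can amplify errors by $E=(\log R)^{L\delta}$. Holding the state near a point would require detailed knowledge of the rough function $f$. A moving state averages $f$, so the sampled map gains a derivative. The controller therefore shuttles the state between two distant points, using an affine law at each. It must guess one value to relative accuracy $E^{-3}$ and two slopes to accuracy $E^{-1}$. A guess succeeds with probability about $E^{-5}$, and these probabilities are summable over the scales $R=e^i$ exactly when $5L\delta>1$.

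The main difficulty is to show that no adaptive strategy is cheaper. Each sample is a real number that depends nonlinearly on $f$ along a whole arc. We use the fact that travel times are linear in $f^{-1}$, and we put a multiscale Gaussian law on $f^{-1}$.

The closest earlier work is the study of feedback capability surveyed by Guo [Guo02]. Xue and Guo [XG02] considered (1.1) with $\varepsilon=0$ and unknown $f$ satisfying $|f(x)|\le\ell|x|+c$. They proved that deterministic stabilization is possible if $\ell\delta<\log4$ and impossible if $\ell\delta>7.53$. The second constant was lowered in [RCG14]. We do not close that noiseless gap. Our problem has white noise, an almost sure criterion and a bound on $f'$.

Exact thresholds are known for discrete-time models [Guo97, XG00, Liu26a, Liu26b], where there is no motion between samples. High-probability stabilization of nonlinear SDEs by sampled feedback is studied in [SWZ+26]. We borrow two general ideas: searching through candidate controllers [Mar85], and bounding densities through conditional variances, as in local nondeterminism [Ber73].

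Section 2 states the results. Sections 3 and 4 prove Theorems 2.1 and 2.2, and Section 5 proves the supporting estimates for Section 4.

### Notation and conventions

We write $x_k=X_{k\delta}$ and call the $k$-th sampling interval *step $k$*. The flow of $\dot x=f(x)+u$ is $\phi_t(x,u)$, and $\Phi=\phi_\delta$. We set

$$w_k=\sup_{k\delta\le t\le(k+1)\delta}\Big|\varepsilon\int_{k\delta}^t\sigma(X_s)\,dW_s\Big|.$$

Positive constants $c,C$ may change between lines. They do not depend on time or on the spatial scale. The symbol $\asymp$ means equality up to such constants.

## 2. Problem Statement and Main Results

### 2.1. Problem Statement and Assumptions

A *feedback law* is a sequence of Borel maps $u_k=u_k(x_0,\dots,x_k)$. A *randomized* law may also depend on a random seed independent of $W$. Fix $L\ge0$.

**Assumption 1.** The function $f$ is locally Lipschitz, and for some $b<\infty$,
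$$|f'(x)|\le b+L\log\log(e^e+|x|)\quad\text{for a.e. }x.$$

**Assumption 2.** The function $\sigma$ is Lipschitz, and $0<\inf\sigma\le\sup\sigma<\infty$.

Under these assumptions (1.1) has a unique global strong solution for every feedback law. Explosion is excluded by Lemma 3.1.

### 2.2. Main Results

**Theorem 2.1** (Stabilizability Result). *There is a deterministic feedback law, independent of $f,\sigma,L,\delta,\varepsilon$, with the following property. Suppose that Assumptions 1 and 2 hold, that $L\delta<1/5$, and that $0<\varepsilon\le1$. Then for every initial state and every $p\ge1$, almost surely,*

$$\sup_{t\ge0}\frac{|X_t|}{\log(2+t)}<\infty,\qquad \limsup_{T\to\infty}\frac1T\int_0^T|X_t|^p\,dt\le C\varepsilon^p. \tag{2.1}$$

*The constant $C$ depends only on $f,\sigma,\delta,p$.*

**Theorem 2.2** (Impossibility Result). *Let $L\delta>1/5$, $\varepsilon>0$ and $\sigma\equiv1$. For every randomized feedback law, every initial state and every $\eta>0$, there is an increasing $f$ satisfying Assumption 1 such that*

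$$\mathbb P\Big(\limsup_{t\to\infty}\frac1t\log|X_t|>0\Big)\ge1-\eta .$$

**Remark 2.3.** The obstruction is a lack of information. If $f$ is known, one can choose $u_k$ with $\Phi(x_k,u_k)=0$. For any $L$, Lemma 3.1 then gives $|x_{k+1}|\le Cw_k(\log(3+|x_k|+w_k))^{L\delta}$.

**Remark 2.4.** The law in Theorem 2.1 is not a practical design. It takes its random choices from distant digits of the noisy samples, and its transient can be very large. We claim no moment bound for that transient.

## 3. Stabilizability Result: Proof of Theorem 2.1

### 3.1. The feedback law

A *shuttle* consists of a radius $r$, centres $c_0,c_1\in[-r^2,r^2]$, and functions $\kappa_i$ on $J_i=[c_i-r,c_i+r]$. It is *safe* if

$$|\Phi(x,\kappa_i(x))-c_{1-i}|\le r/2\qquad(x\in J_i,\ i=0,1).$$

The controller keeps an index $i$, switches it at every step, and expects the current sample to lie in $J_i$. Put $Q=\lceil\log r\rceil$ and $\theta=r/Q^3$. We define three routines.

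*Tuning.* Choose a mesh $\mu\le r/Q^5$ and targets $p_i$ with $|p_i-c_i|\le r-3\theta$. Divide each $J_i$ into $\lceil2r/\mu\rceil$ equal cells, and store in each cell the value of $\kappa_i$ at its midpoint. At a step with index $i$, apply the value stored in the cell of $J_i$ that contains $x_k$. Then subtract $\mu\operatorname{sgn}(x_{k+1}-p_{1-i})$ from that value. Abort if $x_{k+1}\notin J_{1-i}$.

*Survey.* For each $i$ and each grid point $z=c_i+jr/Q^2$, $|j|<Q^2$, start a new tuning with $\mu=r/Q^5$, $p_i=z$ and $p_{1-i}=c_{1-i}$. Run it for $Q^{12}$ steps. Save the control of a step that goes from within $2\theta$ of $z$ to within $2\theta$ of $c_{1-i}$, and abort if there is none.

The output of a survey is a shuttle with the same centres and radius $r(1+Q^{-2})$. Its function $\kappa_i$ returns the control saved for the nearest grid point of $J_i$. A survey takes at most $4Q^{14}$ steps.

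*Regulation.* If $r\ge4\max|c_i|$, tune with $\mu=1/r$ and $p_0=p_1=0$ until step $\lfloor e^r\rfloor$. Otherwise, or if that step has passed, do nothing.

The law is a sequence of *attempts*. A new attempt starts at time zero and after each abort. For an attempt starting at step $k$, set

$$R=\max(|x_k|,k,R_0),\qquad A=(\log\log R)^2,\qquad \Gamma=(\log R)^{1/5}/A,$$

where $R_0$ is a large absolute constant. Apply $u_k=AR$, and put $c_0=x_k$, $c_1=x_{k+1}$, $D=c_1-c_0$. Abort unless $R\le D\le R\log R$.

There are at most $\log R$ integer triples with $|n_0|,|n_1|\le A\Gamma$ and $|n_2|\le A\Gamma^3$. Assign them to equal subintervals of $[0,1)$, and select the one whose subinterval contains the fractional part of $R^5x_{k+1}$. Form the shuttle

$$r=\frac D{\Gamma^2},\qquad \kappa_0(x)=AR+\frac{n_0}\Gamma(x-c_0),\qquad \kappa_1(x)=\frac{n_2D}{\Gamma^3}+\frac{n_1}\Gamma(x-c_1). \tag{3.1}$$

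Starting with index 1, alternate survey and regulation, always with the latest shuttle.

### 3.2. Proof of Theorem 2.1

We use four lemmas. The first holds for every $L$, and the others assume $L\delta<1/5$.

**Lemma 3.1.** *For $Z\ge3$ let $a=C_0+L\log\log Z$, with $C_0$ large. Over one step, all noiseless and noisy paths with $|x|,|u|,w_k\le Z$ are bounded by $Ce^{a\delta}Z$ and stay in an interval on which $|f'|\le a$. In this range, in the sense of difference quotients,*

$$0<\Phi_x\le e^{a\delta},\qquad c/a\le\Phi_u\le\delta e^{a\delta},\qquad |X_{k\delta+t}-\phi_t(x_k,u_k)|\le e^{a\delta}w_k .$$

*For $|x|,|z|\le Z$, the equation $\Phi(x,u)=z$ has a unique solution $U(x,z)$, and $|U(x,z)|\le CaZ$.*

**Lemma 3.2.** *If $R$ is large, then given the past, an attempt forms a safe shuttle (3.1) with probability at least $c_\varepsilon/\log R$.*

**Lemma 3.3.** *Let $r$ be large, and let $w_k\le r/Q^5$ at the steps concerned.*

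*(a) Starting from a safe shuttle, no routine aborts, and all controls are at most $r^3$ in modulus.*

*(b) If a survey of any shuttle is completed with controls at most $r^3$ in modulus, then its output is safe.*

**Lemma 3.4.** *Almost surely on the event that some attempt never aborts and its shuttles are eventually safe, (2.1) holds.*

*Proof of Theorem 2.1.* The variables $w_k/\varepsilon$ have uniformly Gaussian conditional tails. Hence almost surely $w_k\le(\log k)^{2/3}$ for large $k$. Throughout an attempt we have $k\le e^{r+1}$, where $r$ is the current radius. This holds at the start, and it persists because each survey increases $r$ by at least one. So Lemma 3.3 applies at all late times.

The first survey of an attempt uses controls of modulus at most $R(\log R)^9\le r^3$. By Lemma 3.3, a late attempt that completes this survey never aborts. The same holds for a late attempt whose shuttle (3.1) is safe.

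Suppose that there are infinitely many attempts, with scales $R_j$. Each late one aborts by the end of its first survey, so Lemma 3.1 gives $R_{j+1}\le R_j(\log R_j)^{10}$. Thus $\log R_j\le Cj\log j$ for large $j$, and $\sum_j1/\log R_j=\infty$. By Lemma 3.2 and Lévy's conditional Borel–Cantelli lemma, almost surely infinitely many of the shuttles (3.1) are then safe. This is a contradiction.

There is therefore a last attempt. In it, each control saved by a survey moves the state between two points of modulus at most $2r^2$. For large $r$ such a control is at most $r^3$ in modulus. Indeed, by Lemma 3.1 the controls $\pm r^3$ already overshoot, and the endpoint is monotone in the control. The proof of Lemma 3.3(b) uses only the saved controls, so the shuttles are eventually safe. Lemma 3.4 completes the proof. ∎

### 3.3. Proof of Lemmas 3.1 through 3.4

*Proof of Lemma 3.1.* We have $|f'|\le a$ on $[-Z^2,Z^2]$. Until a path leaves this interval, Gronwall's inequality bounds it by $Ce^{a\delta}Z$. So it does not leave when $Z$ is large. Smaller $Z$ are covered by increasing $C_0$.

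The difference of two solutions solves a linear equation whose coefficient lies in $[-a,a]$. This gives the three displayed bounds. The last claim follows from $\Phi(x,-f(x))=x$ and the lower bound on $\Phi_u$, applied with $Z^2$ in place of $Z$. ∎

*Proof of Lemma 3.2.* Take $Z=R^2$ in Lemma 3.1 and put $E=e^{a\delta}$. Since $L\delta<1/5$, we have $a=o(A)$ and $A^mE=o(\Gamma)$ for every $m$.

We first show that long steps smooth $\Phi$. Suppose that $|\Phi(x,u)-x|\ge D/2$. The velocity $v(t)=f(\phi_t)+u$ satisfies $|\dot v|\le a|v|$, so $v_*=\min|v|\ge D/(2\delta E)$. Differentiating $\int_x^{\phi_t}dz/(f(z)+u)=t$ gives

$$\partial_x\phi_t=\frac{v(t)}{v(0)},\qquad \partial_u\phi_t=\int_0^t\frac{v(t)}{v(s)}\,ds .$$

In particular $\Phi_x/\Phi_u\le Ca$. These formulas also show that $\log|v(t)|$ has local Lipschitz constant at most $Ca/v_*$ in $(x,u)$. Hence, on a ball of radius $cD/(aE)$ about $(x,u)$, the value $v_*$ changes by at most a factor of two, and

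$$\operatorname{Lip}(\nabla\Phi)\le CaE^2/D. \tag{3.2}$$

Now let $t_1=(k+1)\delta$, $t_0=t_1-R^{-10}$ and $Y=X_{t_0}$. Outside an event of conditional probability $C/R$, we have $w_k\le\sqrt R$, $|x_{k+1}-Y|\le1$, and

$$|x_{k+1}-Y-\varepsilon\sigma(Y)(W_{t_1}-W_{t_0})|\le R^{-7}. \tag{3.3}$$

To see this, stop the process when the noise integral reaches $\sqrt R$. The drift is then at most $R^2$, and Itô's isometry bounds the left side of (3.3) by $CR^{-8}$ in $L^2$.

The initial velocity lies in $[AR/2,2AR]$, so $R\le D\le R\log R$. Consider the base points $(c_0,AR)$ and $(Y,U(Y,c_0))$. Choose $n_i/\Gamma$ within $1/\Gamma$ of $-\Phi_x/\Phi_u$ at the $i$-th base point. Choose $n_2/\Gamma^3$ within $\Gamma^{-3}$ of $U(Y,c_0)/(Y-c_0)$. This triple is allowed, and it is determined at time $t_0$.

With this triple, Taylor's formula and (3.2) give, for $x\in J_i$,

$$|\Phi(x,\kappa_i(x))-c_{1-i}|\le C\Big(\frac{Er}\Gamma+\frac{aE^2A^2r^2}D+E\sqrt R\Big)=o(r).$$

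So the shuttle is safe. Given the past at $t_0$, (3.3) shows that $R^5x_{k+1}$ is within $R^{-2}$ of a Gaussian variable with variance at least $\varepsilon^2\inf\sigma^2$. Modulo one, that variable has density bounded below. The triple is therefore selected with probability at least $c_\varepsilon/\log R-C/R$. ∎

*Proof of Lemma 3.3.* For $Z=r^4$, Lemma 3.1 gives $e^{a\delta}\le Q$ and $1/Q\le\Phi_u\le Q$.

(a) Fix a cell, and let $p$ be its target. Let $\psi$ be the value of $\Phi$ at its midpoint and its stored control. A step from this cell lands within $Q(\mu+w_k)\le\theta/2$ of $\psi$. A nonzero update moves $\psi$ by an amount between $\mu/Q$ and $\theta/2$.

If $|\psi-p|>\theta/2$, the update moves $\psi$ towards $p$ without crossing it. Otherwise $\psi$ stays within $\theta$ of $p$. So $\psi$ remains within $r-2\theta$ of $c_{1-i}$, and tuning does not abort. The bound on $U$ in Lemma 3.1 bounds the controls.

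Call a step a *miss* if it lands more than $2\theta$ from its target. Each cell produces at most $2rQ/\mu$ misses, so each tuning in a survey has at most $8Q^{11}$ misses. It therefore has three consecutive steps without a miss. One of them is a step of the required kind.

(b) Every point of the enlarged interval is within $3r/Q^2$ of the start of the step whose control it uses. Its noiseless image is thus within $3r/Q+3\theta\le r/2$ of $c_{1-i}$. ∎

*Proof of Lemma 3.4.* Eventually every regulation phase is nonempty and $r\le2\log k$. Noiseless arcs are monotone, so Lemma 3.1 gives the first claim of (2.1).

At a regulation step, let $\bar x_k$ be the midpoint of the current cell. Put

$$v_k=u_k-U(\bar x_k,0),\qquad Z_k=3+|x_k|+|v_k|+w_k,\qquad \ell_k=C\log Z_k .$$

By Lemma 3.1, $\Phi(\bar x_k,u_k)$ has the sign of $v_k$, and its modulus lies between $|v_k|/\ell_k$ and $\ell_k|v_k|$. It differs from $x_{k+1}$ by at most $\ell_k(w_k+\mu)$.

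Let $\nu_k=2\ell_k^2(w_k+\mu)$. If $|v_k|>\nu_k$, the update lowers this cell's value of $|v|^{p+1}$ by at least $c\mu|v_k|^p$. Otherwise it raises that value by at most $C\mu\nu_k^p$. Summing over any initial part of a phase gives

$$\sum|v_k|^p\le C\sum\nu_k^p+r^{C}.$$

Up to step $n$, the radii, the number of phases and the number of survey steps are all bounded by powers of $\log n$. Write $\|Y\|_p^p=n^{-1}\sum|Y_k|^p$, with the sum over regulation steps $k\le n$. Hölder's inequality yields

$$\|x\|_p+\|v\|_p\le C\|\ell\|_{8p}^3\,\|w+\mu\|_{4p}+o(1).$$

The martingale strong law gives $\limsup\|w+\mu\|_q\le C_q\varepsilon$ for every $q$. Take $p=1$ and use $\|\ell\|_8^3\le C\|Z\|_1^{3/8}$. This gives $\limsup\|Z\|_1\le C$, and hence $\limsup\|\ell\|_q\le C_q$ for every $q$. Thus $\limsup\|x\|_p\le C\varepsilon$.

Between samples, $|X_t|\le|x_k|+|x_{k+1}|+2\ell_kw_k$. The second claim follows. ∎

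## 4. Impossibility Result: Proof of Theorem 2.2

### 4.1. Proof of Theorem 2.2

We construct a random drift through its inverse. Let $\alpha(z)=L\log\log(e^e+|z|)$. For $j\ge j_0$ let $m_j=\lceil(\log j)^2\rceil$, and consider the intervals

$$I=[(n-1)2^j,(n+1)2^j],\qquad n\in\mathbb Z,\quad 2\le|n|\le2^{m_j}.$$

Write $m_I=m_j$, and call $\psi_I(z)=\operatorname{dist}(z,\mathbb R\setminus I)$ a *tent*. Let the $\xi_I$ be independent standard normal variables conditioned on $|\xi_I|\le2m_I$. Set

$$g(z)=\int_0^z\frac{d\zeta}{\alpha(\zeta)}+\sum_Im_I^{-4}\xi_I\psi_I(z),\qquad f=g^{-1}. \tag{4.1}$$

A point $z$ lies in $O(\alpha(z)^2)$ of the intervals, all with $m_I\asymp\alpha(z)^2$. Hence $g'=1/\alpha+O(\alpha^{-4})$. For large $j_0$ we get $1/2\le\alpha g'\le2$ and $f'=\alpha(f)+O(1)$. So $f'\ge L/2$, and $f$ satisfies Assumption 1 with a nonrandom $b$.

Put $z_k=f(x_k)$ and $M_k=\max_{j\le k}|z_j|$. A step with $M_k\ge e$ is *slow* if $M_{k+1}\le M_k(\log M_k)^{L\delta/2}$. Fix $\gamma\in(0,1)$ with $L\delta(5-2\gamma)>1$, and let

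$$K=\lceil2/\gamma\rceil+20,\qquad H=25(K+2).$$

To each integer *level* $i$ we attach $R=e^i$ and $E=i^{L\delta}$. The level is *clean* if no slow step has $M_k\in[R,RE^{20}]$. It is *crowded* if more than $K$ slow steps have $M_k\in[R,RE^H]$.

Let $\tau_i$ be the first $k$ for which the noiseless arc from $(x_k,u_k)$ is not contained in $\{|f|\le2R\}$. Let $\mathcal B_i$ be the event that level $i$ is clean and crowded, and that $|f(X_t)|\le3R$ for $t\le\tau_i\delta$.

**Proposition 4.1.** *For large $i$, uniformly over randomized feedback laws, $\mathbb P(\mathcal B_i)\le E^{-5+2\gamma}$.*

*Proof of Theorem 2.2.* Let $R_*=e^{i_*}$ be large. First consider any law started at $x_0=0$ with $u_0=R_*^4$. The bounds in Proposition 4.1 are summable in $i$. So with probability at least $1-\eta$, no $\mathcal B_i$ with $i\ge i_*$ occurs, and $w_k\le(k+1)\sqrt{R_*}$ for all $k$. We work on this event.

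We claim that infinitely many levels $i$ are clean and have at most $(K+2)i$ steps with $M_k<e^i$. Level $i_*$ qualifies, since $M_0=0$ and $M_1\ge R_*^2$.

Suppose that level $i$ qualifies. Then $M_k>3R$ by step $(K+2)i+1$. Up to that step the noise is at most $R^{2/3}$, so by Lemma 3.1 the path stays in $\{|f|\le3R\}$ until $\tau_i\delta$. Since $\mathcal B_i$ fails, level $i$ is not crowded.

One of the ranges $[RE^{25j},RE^{25(j+1)})$, $1\le j\le K+1$, thus contains no value $M_k$ of a slow step. It provides a clean level $i'>i$. A step that is not slow multiplies $M_k$ by at least $e$, so at most $(K+2)(i'-i)$ steps have $e^i\le M_k<e^{i'}$. This proves the claim. Hence $\limsup k^{-1}\log|x_k|>0$.

Now let a law and an initial state $\bar x$ be given. Apply the above to the law that first uses $R_*^4$ and then runs the given law on the shifted samples $x_{k+1}-x_1+\bar x$, $k\ge0$. By Fubini's theorem, exponential growth has conditional probability at least $1-\eta$ for some value of $(\xi,x_1)$. The drift $f(\,\cdot+x_1-\bar x)$ satisfies Assumption 1 and has the required property. ∎

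### 4.2. Reduction to Gaussian conditioning

Fix a large level $i$. Let $a=L\log\log R$, so that $E=e^{a\delta}$, and let $N=K+3H$. From now on $P\lesssim P'$ means $P\le C(\log E)^CP'$. Constants may depend on $L,\delta,\varepsilon,\gamma$. A sum over dyadic scales between $RE^{-C}$ and $RE^C$ costs only a factor $\lesssim1$.

Condition on the seed and on the coefficients of the tents that meet $[-3R,3R]$ or miss $[-R^2,R^2]$. Condition also on the path up to $\tau_i\delta$, assumed to stay in $\{|f|\le3R\}$. That path does not involve the other coefficients, so they keep their law. We call them and their tents *live*, and we write $\xi$ for their vector.

The vector $\xi$ lies in the box $G=\{|\xi_I|\le2m_I\}$. Let $G'=\frac12G$. There are at most $e^{C(\log E)^2}$ live tents, all with $m_I\asymp(\log E)^2$. So $\mathbb P(\xi\notin G')$ is smaller than every power of $1/E$. All conditional bounds below are for the intersection with $\{\xi\in G'\}$. Multiplying boundedly many of them creates an error at most $E^C\mathbb P(\xi\notin G')$, which we omit.

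**Admissible histories.** Renumber the steps so that $\tau_i=0$, and replace $M_k$ by $\max(M_k,R)$. Put

$$y_k=-u_k,\qquad e_k=|z_k-y_k|,\qquad d_k=\operatorname{dist}(z_k,\{0,z_0,\dots,z_{k-1}\}).$$

Thus $e_k$ is the initial speed of step $k$. The step is *regular* if

$$M_k\le RE^H,\qquad E^{-6}M_k\le e_k\le RE^{H+1},\qquad d_k\ge E^{-6}M_k\ \text{ when }k\ge1 .$$

A history is *admissible up to $n$* if steps $0,\dots,n-1$ are regular and the slow ones among $1,\dots,n-1$ have $M_k>RE^{20}$.

We may assume that $w_k\le\log E$ for $k\le N$, since the complement is negligible. On $\mathcal B_i$, the $(K+1)$-th slow step in the window has index less than $N$. The upper bounds in the definition of regularity hold up to and including that step, because a larger $e_k$ would carry the state past $RE^{H+1}$. The lower bounds hold while $M_k\le RE^{20}$, by cleanness and the choice of $\tau_i$. So for some $n\le N$ the history is admissible up to $n$, and one of the following holds:

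- **(I)** $M_n>RE^{20}$ and $\min(d_n,e_n)<E^{-6}M_n$;
- **(II)** more than $K$ of the steps $1,\dots,n-1$ are slow.

**Expansion.** On $\{|f|\le R^2\}$, a chord of $f$ has slope $a+O(1)$ if $|f|\ge R^{2/3}$ at one of its ends. The noiseless arc of a regular step spends time $O(R^{-1/4})$ in $\{|f|\le2R^{2/3}\}$. This gives the following fact.

**(S)** Along such an arc, or along a path within $\sqrt R$ of it, deviations are multiplied between times $s<t$ by a factor $\asymp e^{a(t-s)}$.

**Replacing the noise.** Fix $\xi$ and a regular step. On $\{w_k\le\log E\}$, the sample $x_{k+1}$ is within $CE\log E$ of $\Phi(x_k,u_k)$. Given the Brownian bridge, (S) shows that it increases at rate at least $cE/a$ in the Brownian increment. Its density on this event is therefore $\lesssim1/E$.

Compare this with the transition

$$x_{k+1}=\phi_{\delta+\omega_k}(x_k,u_k),\qquad \omega_k\text{ uniform on }[-h_k,h_k],\quad h_k=(\log E)^2/e_k. \tag{4.2}$$

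The final speed is $\asymp Ee_k$, so (4.2) has density $\gtrsim1/E$ on the whole interval just described. It thus suffices to bound the probabilities of (I) and (II) under (4.2). We use that model from now on. In it, every regular step satisfies

$$\frac{z_{k+1}-y_k}{z_k-y_k}\asymp E. \tag{4.3}$$

**Records.** With control $-y$, the travel time from $g(z)$ to $g(z')$ is

$$T(z,z',y)=\int_z^{z'}\frac{g'(\zeta)}{\zeta-y}\,d\zeta=\frac{g(z')}{z'-y}-\frac{g(z)}{z-y}+\int_z^{z'}\frac{g(\zeta)}{(\zeta-y)^2}\,d\zeta. \tag{4.4}$$

This is affine in $\xi$. We call the interval from $z$ to $z'$ an *arc*, with *start* $z$ and *pole* $y$. The arc of step $k$ is $P_k$.

A *record* is the information produced by boundedly many successive disclosures of three kinds:

1. *A step:* the values $z_{k+1}$, $g(z_{k+1})$ and $T(z_k,z_{k+1},y_k)$.
2. *A probe:* the same data for the backward flow from a known state, with an earlier control, for a time uniform on $[\delta-R^{-2},\delta+R^{-2}]$.
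3. *An evaluation:* a value of $g$ or $T$ at known arguments.

The *marked points* are $0$ and the points where $g$ has been disclosed, including $z_0$. Endpoints of disclosed arcs will always be marked. Let $\mathcal H_k$ be the record consisting of steps $0,\dots,k-1$.

The endpoint $z'$ of a step has likelihood

$$\frac{g'(z')}{2h_k|z'-y_k|}\,\mathbf 1\{|T(z_k,z',y_k)-\delta|\le h_k\}, \tag{4.5}$$

and a probe has a likelihood of the same form. The factor $g'(z')$ varies with $\xi$ by a ratio of at most four. So, given a record, $\xi$ lies in an affine subspace, and its density there is within constant factors of the Gaussian density conditioned on $G$.

Fix one or two orthonormal directions in that subspace, and condition on the other coordinates. Then:

**(D)** The conditional density of the chosen coordinates is at most $C$ on $G'$.

Indeed, $G$ contains the unit ball about each point of $G'$. By symmetry, the average of the Gaussian density over a unit interval or disc is at least a constant times its value at the centre.

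For an affine functional $F$ of $\xi$, let $\mathsf s(F)$ be the Euclidean distance from its linear part to the span of the disclosed linear parts. Write $\mathsf s(F\mid F')$ when $F'$ is added to the span. By (D), on $G'$ the density of $F$ is at most $C/\mathsf s(F)$, and that of $(F',F)$ is at most $C/(\mathsf s(F')\,\mathsf s(F\mid F'))$.

We say that step $k$ has *spread* $\lambda$ if, for every $z'$ allowed by (4.3),

$$\mathsf s\big(T(z_k,z',y_k)\mid g(z')\big)\gtrsim\frac\lambda{Ee_k}.$$

### 4.3. Proof of Proposition 4.1

Fix a large constant $B$. Step $k$ is *outward* if $|z_{k+1}|>BM_k$. A step $k\ge1$ that is not outward is *inward*. In an admissible history, inward steps have $M_k>RE^{20}$, and each maximal run of them follows an outward step. Define

$$r_k=\begin{cases}\min(d_k,e_k)&\text{if step }k-1\text{ is outward},\\ \min(d_k,e_k,Er_{k-1})&\text{if step }k-1\text{ is inward}.\end{cases}$$

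We fix the pattern of inward, outward and slow steps; there are boundedly many patterns. Every event at time $n$ is understood to include admissibility and agreement with the pattern up to $n$. The next three lemmas are proved in Section 5.

**Lemma 4.2.** *Condition on a record containing the steps before a regular step $k$. Let $d'$ be the distance from $z_{k+1}$ to the marked points, and let $t,d\ge RE^2$.*

*(a) If the step has spread $\lambda$, then $\mathbb P(\min(d',e_{k+1})\le t)\lesssim t/\lambda$.*

*(b) In all cases, $\mathbb P(d\le d'\le4d,\ e_{k+1}\le t)\lesssim t/d$.*

**Lemma 4.3.** *Given $\mathcal H_k$, a regular step $k$ with $M_k>RE^{20}$ has spread $Er_k^2/e_k$.*

**Lemma 4.4.** *Suppose that exactly $m\le3$ inward steps precede time $n$. For $\theta\ge E^{-6}$,*

$$\mathbb P\big(M_n>RE^{20},\ \min(d_n,e_n)\le\theta M_n\big)\lesssim\theta E^{-m}.$$

*Proof of Proposition 4.1.* After an outward step we have $d_{k+1}\asymp M_{k+1}\asymp Ee_k$. So for $\theta\ge E^{-6}$, Lemma 4.2(b) gives

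$$\mathbb P\big(k\text{ outward},\ M_{k+1}>RE^{20},\ r_{k+1}\le\theta M_{k+1}\mid\mathcal H_k\big)\lesssim\theta. \tag{4.6}$$

By Lemma 4.4, alternative (I) with at most three earlier inward steps has probability $\lesssim E^{-6}$.

Let $n_3$ be the time just after the third inward step. Put $\theta_k=r_k/M_k\le1$ and $\theta_*=E^{-2+\gamma}$. The value $r_{n_3}$ is the minimum of $E^{n_3-j}\min(d_j,e_j)$ over the times $j$ of the current run. Exactly $3-(n_3-j)$ inward steps precede such a time. Hence Lemma 4.4 gives

$$\mathbb P(\theta_{n_3}\le\theta)\lesssim\theta E^{-3}\qquad(\theta\ge\theta_*).$$

An inward step has $e_k\le CM_k/E$. If also $\theta_k>\theta_*$, then by Lemma 4.3 it has spread $E^\gamma r_k$. Lemma 4.2(a) yields

$$\mathbb P(\theta_{k+1}\le\theta\mid\mathcal H_k)\lesssim E^{-\gamma}\theta/\theta_k.$$

This bound is trivial when the term $Er_k$ causes the event. For an outward step, (4.6) gives the same bound without the factor $E^{-\gamma}$.

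Let $m(n)$ count the inward steps in $[n_3,n)$. Induction and dyadic summation give

$$\mathbb P\big(\theta_k>\theta_*\text{ for }n_3\le k<n,\ \theta_n\le\theta\big)\lesssim\theta E^{-3-\gamma m(n)}.$$

Take $\theta=\theta_*$, and then $\theta=1$. Outside an event of probability $\lesssim E^{-5+\gamma}$, alternative (I) never occurs and there are at most $3+2/\gamma$ inward steps.

Finally, a slow step that follows an outward step has $e_k\le CM_kE^{-1/2}$. By (4.6), ten such steps occur with probability $\lesssim E^{-5}$. Every other slow step follows an inward one. So (II) also has probability $\lesssim E^{-5+\gamma}$, which proves the proposition. ∎

## 5. Proof of Supporting Results: Lemmas 4.2 through 4.4

### 5.1. Proof of Lemmas 4.2 and 4.3

For a linear functional $F$ of $g$, let $\|F\|=\max|F\psi_I|$ over the live tents. Then $\mathsf s(F)\gtrsim\inf\|F-F'\|$, where $F'$ ranges over combinations of the disclosed functionals. By (4.4), these combinations consist of point masses at marked points and multiples of kernels $\mathbf 1_P(\zeta)(\zeta-y)^{-2}$. Write $K_j$ for the kernel of step $j$.

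**Lemma 5.1.** *Let $J\subset[-RE^{H+3},RE^{H+3}]$ be an interval with $|J|\ge RE$. Let $q(\zeta)=\sum_{j=1}^nc_j(\zeta-y_j)^{-2}$, with $n$ bounded and distinct real poles at distance at least $|J|$ from $J$. Suppose that $F\psi=\int(q+v)\psi$, with $|v|\le\mu$, for all tents $\psi$ supported in $J$ that avoid a given set of boundedly many points. Put $\nu=\|F\|+\mu|J|^2$.*

*(i) We have $|q|\le C\nu/|J|^2$ at points within $C|J|$ of $J$ and at distance at least $c|J|$ from the poles.*

*(ii) If $y_1$ is within $C|J|$ of $J$, then $|c_1|\le C\nu\prod_{j\ne1}(1+|J|/|y_j-y_1|)$.*

*In $\|F\|$ it suffices to use boundedly many tents supported in $J$.*

*Proof.* Choose $2n$ live tents in $J$ that avoid the given points and have lengths and mutual distances $\asymp|J|$. By the mean value theorem, each support contains a point where $|q|\le C\nu/|J|^2$. Lagrange interpolation of the polynomial $q\prod(\zeta-y_j)^2$ proves (i).

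By (i), $q$ has a primitive $\tilde q$ bounded by $C\nu/|J|$ on $J$. The polynomial $\tilde q\prod(\zeta-y_j)$ has degree at most $n$ and is bounded on $J$ by $C\nu\prod_{j\ne1}(|J|+|y_j-y_1|)$. Evaluating it at $y_1$ proves (ii). ∎

*Proof of Lemma 4.2.* Write $D=Ee_k$, $y=y_k$ and $T=T(z_k,z',y)$. Suppose that $z'$ is at distance $\asymp d$ from the marked points. Near $z'$, any combination of disclosed kernels is a single rational function whose poles are at distance at least $cd$.

Apply Lemma 5.1(i) just beyond $z'$, where neither $g(z')$ nor $T$ contributes. This controls the rational function on both sides of $z'$. Then test with a tent of height $\asymp d$ at $z'$, or with a tent of length $\asymp d$ just before $z'$. We obtain

$$\mathsf s(g(z'))\gtrsim d,\qquad \mathsf s(T\mid g(z'))\gtrsim d^2/D^2. \tag{5.1}$$

(a) By (4.5) and (D), $z_{k+1}$ has density $\lesssim1/\lambda$. This handles $d'\le t$. Where $d'\asymp d\ge t$, the pair $(z_{k+1},x_{k+1})$ has density $\lesssim1/(d\lambda)$, and $x_{k+1}$ lies in a set of measure $O(d)$.

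The next control is a function of $x_{k+1}$ and the record. So for each $x_{k+1}$, the condition $e_{k+1}\le t$ confines $z_{k+1}$ to an interval of length $2t$. Integrate, and sum over dyadic $d$.

(b) Cover $\{d\le d'\le4d\}$ by boundedly many intervals of length $d/10$. Fix one, and take $z_*$ at distance between $d/10$ and $d/5$ from all its points. Disclose $g(z_*)$ and $T(z_k,z_*,y)$. For $z'$ in that interval,

$$T=T(z_k,z_*,y)+\frac{g(z')-g(z_*)}{z_*-y}+O(d^2/D^2).$$

Since $h_k\le d^2/D^2$, the sample $x_{k+1}$ is confined to a known interval of length $O(d^2/D)$. By (5.1), the joint density of $(z_{k+1},x_{k+1})$ is $\lesssim D/d^3$. The probability is thus $\lesssim t/d$. ∎

We next describe how arcs can overlap. Let

$$S_k=\{y_k+s(z_k-y_k):5\le s\le6\}\subset P_k .$$

An arc is *aligned with step $k$* if it meets $S_k$ and its pole is within $e_k$ of $y_k$. Such an arc runs in the direction of step $k$. Its start is within $7e_k$ of both $z_k$ and its own pole. If it is the arc of step $j$, then $M_{j+1}\ge e_k$ by (4.3). We shall use the following consequence.

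**(G)** If one step is aligned with another, the two are not consecutive, and the later one immediately follows an inward step.

Indeed, step $k-1$ would stop before reaching $S_k$, and step $k+1$ starts much farther than $7e_k$ from $z_k$. If the two steps are $j<j'$, then $|z_{j'}|\le8M_{j+1}\le8M_{j'-1}$, so step $j'-1$ is inward.

Call an interval *free* if its distance from the marked points is at least its length. Every interval contains a free one of comparable length. A disclosed arc either misses a free interval or covers it. In the second case its pole is at distance at least the length of that interval.

*Proof of Lemma 4.3.* Let $F=\sum_{j\le k}c_jK_j$ plus point masses at the marked points and at $z'$, with $c_k=1$. Put

$$\nu=\|F\|,\qquad \beta_j=|c_j|/e_j^2=\sup|c_jK_j|.$$

Let $k_0-1$ be the last outward step before $k$. By (G), no earlier step is aligned with $k_0$. Apply Lemma 5.1(ii) on a free interval in $S_{k_0}$, treating the later kernels as the error $v$. This gives

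$$\beta_{k_0}\le C\nu r_{k_0}^{-2}+C\sum_{j>k_0}\beta_j.$$

For $k_0<l\le k$, consider the interval $|\zeta-z_l|\le r_l/4$. On it, the kernels with $j\le l-2$ sum to a single rational function, and $|c_{l-1}K_{l-1}|\le CE^{-2}\beta_{l-1}$. The term $c_lK_l$ vanishes on one half of the interval and has size $\asymp\beta_l$ on the other. Apply Lemma 5.1(i) on the first half, and test with a tent in the second. We get

$$\beta_l\le C\nu r_l^{-2}+CE^{-2}\beta_{l-1}+C\sum_{j>l}\beta_j.$$

Backward induction, absorbing the term $CE^{-2}\beta_l$ at each stage, yields

$$\sum_{j\ge l}\beta_j\le C\nu\max_{j\ge l}r_j^{-2}+CE^{-2}\beta_{l-1},$$

with no last term when $l=k_0$. By definition $r_k\le E^{k-j}r_j$. Forward induction now gives $\beta_l\le C\nu E^{2(k-l)}r_k^{-2}$. For $l=k$ this reads $\nu\ge cr_k^2/e_k^2$, as required. ∎

### 5.2. Proof of Lemma 4.4

By a fixed rule, choose an interval $J_k\subset S_k$ of length $\asymp e_k$ that is free for $\mathcal H_k$. A *shadow* of step $k$ is an earlier step that is aligned with it and covers $J_k$. If step $k$ has shadows, let $j$ be the last one and put $\Delta_k=|y_k-y_j|$. Otherwise put $\Delta_k=e_k$.

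**Lemma 5.2.** *Let step $k$ be regular, with $M_k>RE^{20}$ and at most two earlier inward steps. Then it has at most two shadows. If it has two, $j_1<j_2$, then the earlier inward steps are exactly $j_2-1$ and $k-1$, and $e_k>14e_{j_1}$.*

*Given $\mathcal H_k$, the step has spread $E\Delta_k$. This remains true for a larger record under two conditions: every extra arc aligned with $k$ has the pole of the last shadow, and no extra arc is aligned with $j_1$ when there are two shadows.*

*Proof.* Two shadows $j_1<j_2$ run in the same direction and overlap, so they are not consecutive. Moreover $|z_{j_2}|\le|z_{j_1}|+14e_k\le15M_{j_2-1}$, so step $j_2-1$ is inward. Step $k-1$ is inward by (G). This rules out three shadows.

If there are two, then $j_2$ must be outward, and (4.3) gives $e_{j_2}\ge cBe_{j_1}$. For large $B$, both $e_{j_2}$ and $e_k\ge e_{j_2}/7$ exceed $14e_{j_1}$. So neither step is aligned with $j_1$. By (G), no other step is aligned with it either.

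Let $F$ be $K_k$ plus a combination of the disclosed functionals and $g(z')$, and let $\nu=\|F\|$. If there are two shadows, Lemma 5.1(ii) on a free interval in $S_{j_1}$ gives $|c_{j_1}|\le C\nu$. On $J_k$ this kernel is then an error of size $C\nu/e_k^2$.

Apply Lemma 5.1(ii) on a free subinterval of $J_k$. Apart from $y_k$, at most one remaining pole is within $e_k$ of $y_k$, namely that of the last shadow. Hence $1\le C\nu e_k/\Delta_k$. ∎

This spread is small when a step nearly reuses an earlier control. In that case we show that the step must start near a preimage of its destination.

*Proof of Lemma 4.4.* Consider inward steps $k_0,\dots,n-1$ following an outward step, all among the first three inward steps. We shall prove that for $t_n\ge E^{-6}M_{k_0}$,

$$\mathbb P\big(\min(d_n,e_n)\le t_n\mid\mathcal H_{k_0}\big)\lesssim\frac{t_n}{E^{n-k_0}e_{k_0}}. \tag{5.2}$$

Combine this with (4.6) and sum over dyadic values of $e_{k_0}$. Given $\mathcal H_{k_0-1}$, the event $\min(d_n,e_n)\le\theta M_n$ then has probability $\lesssim\theta E^{-(n-k_0)}$. For $n=k_0$ this is (4.6) itself. Using $\theta=1$ for the earlier runs and multiplying proves the lemma.

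*Step 1: description of the history.* Working backwards from $k=n$ to $k=k_0+1$, we choose radii $t_k\le\rho_k$ and a point $p_k$ with $|z_k-p_k|\le\rho_k$.

Suppose that $\min(d_k,e_k)\le t_k$. Let $p_k$ be the nearest of $0,z_0,\dots,z_{k-1}$. If $d_k\le t_k$, put $\rho_k=t_k$. Otherwise $e_k\le t_k$, and we take $\rho_k$ dyadic with $\rho_k/2<d_k\le\rho_k$.

Once these choices are made at a time $k\ge k_0+2$, let $t_{k-1}$ be

$$a^2(\rho_k/E+\Delta_{k-1}) \tag{5.3}$$

rounded up to a power of two. If $e_{k-1}\le t_{k-1}$, continue as above.

Otherwise call step $k-1$ a *repeat*. It has a last shadow $j$, and we define

$$g(p_{k-1})=\phi_{-\delta}(g(p_k),u_j),\qquad \rho_{k-1}=t_{k-1}.$$

By (S), applied backwards in time,

$$|x_{k-1}-g(p_{k-1})|\le Ct_{k-1}/a^2. \tag{5.4}$$

Hence $|z_{k-1}-p_{k-1}|\le t_{k-1}/10$. For a repeat we also have $\rho_k\le|P_{k-1}|/10$, so $p_k\ne z_{k-1}$.

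The number of choices of radii, indices and cases is $\lesssim1$. Fix one. All radii are at least $RE^{12}$.

*Step 2: extra disclosures.* Immediately after step $k_0$ we enlarge the record as follows.

If step $k_0+2$ belongs to the run and is a repeat, we probe backwards from $p_{k_0+3}$ with the control of its last shadow. The shadow's index is at most $k_0$, and the target is known by time $k_0+1$, so this probe is available. It locates $p_{k_0+2}$ to within distance one. We use the disclosed point in place of $p_{k_0+2}$; the change is negligible.

If step $k_0+1$ is a repeat with last shadow $j$, we disclose $T^*=T(z_{k_0+1},p_{k_0+2},y_j)$. By (5.4),

$$|T^*-\delta|\le\frac{Ct_{k_0+1}}{a^2e_{k_0+1}}.$$

This condition is determined by the enlarged record. Conversely, together with the conditions defining a repeat, it implies $|x_{k_0+1}-g(p_{k_0+1})|\le Ct_{k_0+1}$.

Each repeat $k$ has thus received one extra arc, whose pole is that of its last shadow. This arc starts within $e_k/5$ of $z_k$ and ends within $|P_k|/5$ of $z_{k+1}$. We check the conditions of Lemma 5.2.

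- The arc is not aligned with step $k-1$. Otherwise $e_k\le Ce_{k-1}$ and $|z_k-z_{k-1}|\le Ce_{k-1}$, contrary to (4.3).
- It is not aligned with step $k+1$. Otherwise $|P_k|\le2e_{k+1}$, and the arc would end before reaching $S_{k+1}$.
- If some step of the run has two shadows, it is step $k_0+1=n-1$. The only possible extra arc is then its own. That arc starts more than $7e_{j_1}$ from its pole, so it is not aligned with $j_1$.

Thus Lemma 5.2 applies to every step of the run. Its conditions are determined by the record before that step, so we may impose them when conditioning.

*Step 3: the steps after $k_0$.* Let $k\ge k_0+2$. By Lemmas 4.2(a) and 5.2, the condition chosen at time $k$ has conditional probability $\lesssim t_k/(E\Delta_{k-1})$.

It also has conditional probability $\lesssim t_k/\rho_k$. This is trivial if $\rho_k=t_k$, and otherwise it follows from Lemma 4.2(b). In the latter case a probe point, if present, lies within $e_{k-1}$ of $z_{k-1}$. It therefore reduces the distance from $z_k$ to the marked points by at most a factor of two.

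By (5.3), the smaller of the two bounds is

$$\lesssim\frac{t_k}{Et_{k-1}}. \tag{5.5}$$

*Step 4: step $k_0$.* We show that, given $\mathcal H_{k_0}$, the condition at time $k_0+1$ has probability

$$\lesssim\frac{t_{k_0+1}}{Ee_{k_0}}. \tag{5.6}$$

By (G), step $k_0$ has no shadow. So (5.6) follows from Lemmas 4.2(a) and 5.2, unless step $k_0+1$ is a repeat.

In that case the condition implies

$$|x_{k_0+1}-\Psi_\xi(x_{k_0+1})|\le Ct_{k_0+1}.$$

Here $\Psi_\xi$ is a backward flow over one or two periods with controls known from $\mathcal H_{k_0}$. It starts either from a known state or from its argument. Since $f'\ge L/2$, it is a contraction with ratio at most $e^{-L\delta/2}$.

Apply Lemma 5.1(ii) on $J_{k_0}$, together with finite-dimensional duality. We obtain a unit direction in $\xi$ that preserves $\mathcal H_{k_0}$ and uses boundedly many tents in $J_{k_0}$. It changes the travel time of step $k_0$ at a constant rate $\gtrsim1$.

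Fix $\omega_{k_0}$ and move in this direction. Then $x_{k_0+1}$ moves monotonically at speed $\gtrsim Ee_{k_0}$. The function $f$, and hence $\Psi_\xi$, changes at rate $\lesssim e_{k_0}$ in the supremum norm. So $x_{k_0+1}-\Psi_\xi(x_{k_0+1})$ is monotone with speed $\gtrsim Ee_{k_0}$. Now (D) gives (5.6).

The product of (5.6) and the bounds (5.5) telescopes to (5.2). ∎

## Conclusions

For the scalar system (1.1) under Assumptions 1 and 2, almost sure stabilization of every unknown drift is possible when $L\delta<1/5$ and impossible when $L\delta>1/5$. The threshold does not depend on the noise size $\varepsilon\in(0,1]$, and randomization does not raise it. The case $L\delta=1/5$ and the corresponding threshold in higher dimensions are not settled here.
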